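# The Limits of Flexible Representative Democracy

Claude

*Autonomous unpublished manuscript*

### Optimal Rules and a Sharp Threshold under Uniformly Random Preferences

**Abstract.** Abramowitz and Mattei evaluate Flexible Representative Democracy (FRD) by simulating voters and candidates with uniformly random positions on binary issues. We determine how far any mechanism can improve on their findings in this model, as the numbers $r$ of issues and $m$ of candidates grow. The answer changes abruptly at $m^*=2r/\log_2 r$.

First, let $m\le(1-\varepsilon)m^*$, let a constant fraction of the candidates be elected, and let ballots be derived from agreement with the candidates. We find, with its leading constant, the largest advantage over a coin flip that any election rule or fixed proxy weighting can achieve. Electing the candidates with the highest total agreement is an asymptotically optimal election rule. For $(1+\varepsilon)m^*\le m=o(r)$ and a large electorate this fails: an exponential-time rule has an advantage at least $\sqrt{\pi/2}-o(1)$ times as large.

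Second, let a large electorate delegate incisively and independently at rate $\alpha$, with platforms public and all delegations collected before any decision. If $m/m^*\to\mu$, the best possible agreement with Direct Democracy tends to $\frac12+\frac1\pi\arcsin\sqrt\alpha$ when $\mu+\alpha<1$, and to $1$ when $\mu+\alpha>1$. If the committee is much smaller than the electorate, a default shared by all voters and issues attains at most $\frac12+\frac1{2\pi}\arcsin\sqrt\alpha$, and the uniform default attains only $\frac12$.

## 1 Introduction

An election asks voters about candidates in order to learn what they want on issues. Flexible Representative Democracy (Abramowitz and Mattei 2018) adds a second source of information. After the election, a voter may redirect her voting unit among the representatives on any issue, and otherwise it follows a default. The system is judged by the fraction of issues on which it matches the voter majority.

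Abramowitz and Mattei make three observations in simulations with uniformly random preferences. Common election rules match the majority on only about 60% of a long list of issues. Proxy weights that stay fixed across issues hardly help. Issue-specific delegations help considerably once most voters use them. Each observation concerns a few particular mechanisms, which leaves open whether a better design would change it.

A better design has much to work with. A voter's agreement with a candidate is a linear measurement of her hidden positions. Standard rules add these measurements up, but a rule could instead try to solve for the positions. We show that this is useless, to first order, until the slate reaches a critical size. Beyond that size it reveals the voter majority on every issue. Delegations lower the critical size.

### 1.1 Contributions

All results are asymptotic and concern uniformly random preferences.

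1. Below $m^*$, with a constant fraction of the slate elected, we prove tight bounds on every election rule and every fixed proxy weighting based on agreement (Theorem 1). They hold for every odd number of voters, with public platforms and unlimited computation.
2. We show that $m^*$ cannot be increased. Just above it, an optimal committee can be elected from rankings and public platforms. With enough voters it can be elected from agreement counts alone (Theorem 2).
3. For electorates much larger than the committee and $m=o(r)$, we find the best default that is common to all voters and issues. It uses two representatives (Theorem 3).
4. Under independent incisive delegation, we find the best agreement of any mechanism on both sides of a critical delegation rate. Abstention is an optimal default below that rate. Above it, with public platforms, Direct Democracy can be emulated almost perfectly (Theorem 4).

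## 2 Preliminaries

**Elections.** There are $n$ voters and $m$ candidates. An election rule selects a committee $D$ of $k$ candidates, which decides each issue by majority. Both $n$ and $k$ are odd.

**Fixed Weights.** With electoral weighting or fixed proxies, the members of $D$ receive nonnegative weights that are the same on all issues. Decisions are made by weighted majority.

**Flexible Representative Democracy.** In FRD the weights may vary by issue. A delegation is *incisive* if the voter gives her whole unit to representatives who share her position on the issue.

### 2.1 Random Binary Issues

We write the two sides of an issue as $\pm1$. Voter $j$ has positions $v_j\in\{\pm1\}^r$. The candidates' *platforms* are the rows $c_1,\dots,c_m$ of a matrix $C\in\{\pm1\}^{m\times r}$, whose columns are $c^1,\dots,c^r$. All entries are independent and uniform. Put $M=\sum_j v_j$, so that Direct Democracy produces $y=\operatorname{sgn}M$.

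**Definition 1 (Agreement and Advantage).** An outcome $x$ has *agreement* $L(x,y)=\frac12+\frac{\langle x,y\rangle}{2r}$. The *advantage* of a mechanism is $\mathbb E\,L(x,y)-\frac12$.

Tied decisions are settled by a coin, which we express by setting $\operatorname{sgn}0=0$. Weights $w\in\mathbb R^m$ then give the outcome $x_w=\operatorname{sgn}(C^{\top}w)$.

**Definition 2 (Scores).** The *scores* of voter $j$ are the entries of $Cv_j$. A mechanism is *score-based* if it depends only on $C$, the scores, and independent randomness. *Top Score* elects the $k$ candidates with the largest total scores, breaking ties at random.

Scores are equivalent to agreement counts. A voter's *ranking* orders the candidates by score, with ties broken at random. Every election rule and every fixed proxy scheme simulated by Abramowitz and Mattei is score-based. Top Score is their Max-Weight rule without the normalization of each ballot.

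Throughout, $r\to\infty$ and $m\to\infty$, and $n$ is an arbitrary odd function of $r$ unless stated otherwise. Error terms are uniform over mechanisms. We write $Z$ for a standard normal variable, $\varphi$ for its density, and $B_d$ for a sum of $d$ independent uniform signs. Let $a_n=\mathbb E|B_n|/\sqrt n$. Along odd $n$ this decreases from $a_1=1$ to $\sqrt{2/\pi}$.

### 2.2 Guessing the Majority

Let $\operatorname{Maj}_n(u)=\sum_{T\subseteq[n]}\lambda_T\prod_{j\in T}u_j$ be the multilinear extension of majority. Only odd $|T|$ occur, $\sum_T\lambda_T^2=1$, and $\lambda_{\{j\}}=a_n/\sqrt n$. Moreover, $\sum_T\lambda_T^2\tau^{|T|}\ge\frac2\pi\arcsin\tau$ for $\tau\in[0,1]$ (O'Donnell 2014, Chapter 5).

Suppose a mechanism sees $C$ and one report from each voter. Suppose also that, given $C$, the pairs consisting of $v_j$ and report $j$ are i.i.d. Define
$$b_j=\mathbb E[v_j\mid C,\text{report }j],\qquad \tau_i=\mathbb E[(b_1^i)^2\mid C].$$
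The voters remain independent given $C$ and the reports, so
$$g^i:=\mathbb E[y^i\mid C,\text{reports}]=\operatorname{Maj}_n(b_1^i,\dots,b_n^i).\tag{1}$$
The best guess of $y^i$ is $\operatorname{sgn}g^i$, and it succeeds with probability $\frac12+\frac12\mathbb E|g^i|$.

Given $C$ alone, the $b_j$ are i.i.d. with mean zero. The products $\prod_{j\in T}b_j^i$ are therefore orthogonal, with second moments $\tau_i^{|T|}$.

**Lemma 1.** *If $C$ and a voter's report determine her positions with probability at least $1-\delta$, then $\Pr(\operatorname{sgn}g^i\ne y^i)\le\sqrt\delta$.*

*Proof.* We have $\mathbb E\tau_i\ge1-\delta$ and $\mathbb E|g^i|\ge\mathbb E(g^i)^2\ge\frac2\pi\mathbb E\arcsin\tau_i$. Even when $g^i=0$ is counted as an error, the error probability is at most
$$1-\mathbb E|g^i|\le\tfrac2\pi\,\mathbb E\arccos\tau_i\le\mathbb E\sqrt{1-\tau_i}\le\sqrt\delta.\qquad∎$$

## 3 Related Work

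The model and the questions come from Abramowitz and Mattei (2018). Their impossibility results concern the worst case: NP-hardness, and a failure of Condorcet-consistent rules based on the paradox of Anscombe (1976). Fritsch and Wattenhofer (2022) quantify that paradox.

The closest optimality theorem for representatives is due to Meir, Sandomirskiy and Tennenholtz (2021). They show that, with many issues, sortition is worst-case optimal for social cost among distance-based committees of peers that vote issue by issue. Our objective is expected majority agreement, for which sortition from an independent slate has advantage zero. Skowron (2015) and Pivato and Soh (2020) study representation under other assumptions on how voters and candidates are aligned. We know of no earlier tight bound over all rules in the random model of FRD.

The number $2r/\log_2r$ is not new. It is the threshold for coin weighing (Erdős and Rényi 1963; Lindström 1964; Cantor and Mills 1966). For random measurements it was established by El Alaoui et al. (2016) and Scarlett and Cevher (2017), and the latter also treat approximate recovery.

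Ruling out recovery does not suffice here. A committee's entire advantage is of order $\sqrt{m/r}=o(1)$, so even a vanishing amount of extra information could multiply it. Lemma 3 gives the finer statement we need: up to the threshold, the posterior mean is linear to first order. Lemma 6 shows that rankings have the same recovery threshold as exact counts.

Abrupt transitions of this kind are called *all-or-nothing* phenomena (Reeves, Xu and Zadik 2019). Niles-Weed and Zadik (2021) derive them for channels with a fixed output alphabet, using monotone information increments as measurements are added. We borrow that idea but add issues instead, which gives the monotonicity of random-walk entropy increments (Kaimanovich and Vershik 1983). Identifying a mixing matrix from higher-order statistics, as in Appendix A.2, is standard in independent component analysis (see Goyal, Vempala and Xiao 2014).

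## 4 Limits of Representation

Fix $\beta\in(0,1)$, and define $q$ by $\Pr(Z>q)=\beta$. Put
$$\kappa_0=\frac{\varphi(q)}{\sqrt\beta},\qquad \kappa_1=\Big(\mathbb E\big[Z^2\,\mathbf 1\{Z>\max(q,0)\}\big]\Big)^{1/2}.$$
Let $z=CM/\sqrt{nr}$ be the vector of standardized total scores.

### 4.1 Below the Threshold

**Theorem 1.** *Fix $\varepsilon>0$. Suppose $m\le(1-\varepsilon)m^*$ and $k/m\to\beta$. The largest advantage of a score-based mechanism is*
$$(\kappa+o(1))\,a_n\sqrt{\frac{m}{2\pi r}},$$
*where*

* *(a) $\kappa=\kappa_0$ for unweighted committees, attained by Top Score;*
* *(b) $\kappa=\kappa_1$ for committees with fixed nonnegative weights, attained by Top Score with weights $\max(z_l,0)$;*
* *(c) $\kappa=1$ if the mechanism may choose the outcome freely.*

*Proof Sketch.* We compute the entropy of one voter's scores to within $o(m)$. Its rate of growth in the number of issues bounds what the scores reveal about a single issue. The linear estimate of the voter's positions already meets this bound, so it is essentially her posterior mean. The design problem then becomes an optimization in terms of $z$, which we solve.

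The first two lemmas concern a single voter $v$ and $s\to\infty$ issues, with $m\to\infty$ and $m\le(1-\varepsilon)2s/\log_2s$. Entropy is measured in nats.

**Lemma 2.** $H(Cv\mid C)=\frac m2\ln\frac{\pi es}{8}+o(m)$.

*Proof.* Write $Y=Cv$. The matrix $C$ and the single sign $\sigma=\prod_iv^i$ determine every $Y_l$ modulo 4. Adding independent uniform noise on $[-2,2]$ to $Y_l$ therefore gives a variable of conditional differential entropy $H(Y_l\mid C,\sigma)+\ln4$. Its variance is $s+4/3$. Since the Gaussian maximizes entropy for a given variance,
$$H(Y\mid C)\le\ln2+\frac m2\ln\frac{\pi e(s+4/3)}8 .$$

For the lower bound, fix $K>0$. Let $\psi(u)=\exp(\frac12\min(u^2/s,K))$ and $\Psi(Y)=\prod_l\psi(Y_l)$. Let $p_C$ be the mass function of $Y$ given $C$. Jensen's inequality gives
$$H(Y\mid C)\ge\mathbb E\ln\Psi(Y)-\ln\mathbb E[p_C(Y)\Psi(Y)].\tag{2}$$
By the central limit theorem, the first term is $\frac m2(\mathbb E\min(Z^2,K)+o(1))$.

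Let $v'$ be an independent copy of $v$, at Hamming distance $d\sim\operatorname{Bin}(s,\frac12)$. A candidate gets the same score from both exactly when the $d$ differing issues contribute zero. Hence
$$\mathbb E[p_C(Y)\Psi(Y)]=\mathbb E[\mathbf 1\{Cv'=Cv\}\Psi(Cv)]=\mathbb E\,\rho(d)^m,$$
where $\rho(d)=\Pr(B_d=0)\,\mathbb E\psi(B_{s-d})$.

Always $\rho(d)\le e^{K/2}$. For $d\ge1$ we also have $\Pr(B_d=0)\le\sqrt{2/(\pi d)}$ and
$$\mathbb E\psi(B_{s-d})\le\mathbb Ee^{B_{s-d}^2/2s}=\mathbb E\cosh(Z/\sqrt s)^{s-d}\le\mathbb Ee^{(s-d)Z^2/2s}=\sqrt{s/d}.$$
Thus $\rho(d)\le\rho_0\,s/(2d)$, where $\rho_0=\sqrt{8/(\pi s)}$.

Fix $\eta\in(0,\frac14)$ whose binary entropy $h_2(\eta)$, in bits, is below $\varepsilon$. Split the range of $d$ at $(\frac12-\eta)s$ and at $\eta s$. Binomial tail bounds give
$$\mathbb E\Big(\frac{\rho(d)}{\rho_0}\Big)^m\le(1-2\eta)^{-m}+e^{-2\eta^2s}(2\eta)^{-m}+2^{-(1-h_2(\eta))s}\Big(\frac{e^{K/2}}{\rho_0}\Big)^m .$$
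The second term tends to zero because $m=o(s)$. So does the third, because $(e^{K/2}/\rho_0)^m\le2^{(1-\varepsilon+o(1))s}$. Substituting in (2),
$$\frac{H(Y\mid C)}m\ge\frac12\ln\frac{\pi s}8+\frac12\mathbb E\min(Z^2,K)+\ln(1-2\eta)-o(1).$$
Now let $K\to\infty$ and $\eta\to0$. ∎

**Lemma 3.** *Let $b=\mathbb E[v\mid C,Cv]$ and $\hat v=C^\top Cv/s$. Then $\mathbb E\|b\|^2\le(1+o(1))m$ and $\mathbb E\|b-\hat v\|^2=o(m)$.*

*Proof.* For $t\le s$ let $Y^{(t)}=\sum_{i\le t}v^ic^i$ and $H_t=H(Y^{(t)}\mid C)$. Since the issues are i.i.d.,
$$I_t:=I(v^1;Y^{(t)}\mid C)=H_t-H_{t-1}.$$
Given $C$, we obtain $Y^{(t+1)}$ from $Y^{(t)}$ by adding an independent vector. By data processing, $I_t$ is nonincreasing.

Fix $\delta\in(0,\varepsilon/2)$ and take $t=\lceil(1-\delta)s\rceil$. Lemma 2 applies with $s$ issues and, with a smaller $\varepsilon$, with $t$ issues. Therefore
$$I_s\le\frac{H_s-H_t}{s-t}=\frac m{2s}\Big(\frac{-\ln(1-\delta)}\delta+o(1)\Big).$$
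Letting $\delta\to0$ yields $I_s\le(1+o(1))m/(2s)$. Pinsker's inequality gives $I_s\ge\frac12\mathbb E(b^1)^2$. Symmetry among the issues proves the first claim.

Since $\hat v$ is a function of $(C,Cv)$, we have $\mathbb E\langle b,\hat v\rangle=\mathbb E\langle v,\hat v\rangle=m$. Also $\mathbb E\|\hat v\|^2=\mathbb E\|CC^\top\|_F^2/s^2=m+m(m-1)/s$. Expanding $\mathbb E\|b-\hat v\|^2$ proves the second claim. ∎

A mechanism could also try to exploit chance features of the platforms. The next lemma rules this out. For uniform $c\in\{\pm1\}^m$, let $\chi(w)=\mathbb E_c[c\operatorname{sgn}\langle w,c\rangle]$.

**Lemma 4.** *If $m=o(r)$, then $\mathbb E\sup_{w\in\mathbb R^m}\|Cx_w/r-\chi(w)\|\to0$.*

*Proof.* The tools used here are in Vershynin (2018). By symmetrization, the expectation is at most $\frac2r\mathbb E\sup_w\|\sum_i\sigma_ix_w^ic^i\|$, where the $\sigma_i$ are fresh uniform signs.

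Fix $C$. Homogeneous halfspaces in $\mathbb R^m$ have VC dimension $m$, so Sauer's lemma allows at most $(er/m)^{2m}$ vectors $x_w$. A Euclidean norm is at most twice the largest inner product with a $\frac12$-net of the unit sphere, and there is such a net with at most $5^m$ points. For each net point $u$, the sum $\sum_i\sigma_ix_w^i\langle u,c^i\rangle$ is subgaussian with variance proxy at most $\|C\|_{\rm op}^2$.

The subgaussian maximal inequality and $\mathbb E\|C\|_{\rm op}=O(\sqrt r)$ now bound the expectation by $O\big(\sqrt{(m/r)\ln(er/m)}\big)=o(1)$. ∎

*Proof of Theorem 1.* Take the scores as the reports in (1). Any score-based outcome $x\in[-1,1]^r$ satisfies $\mathbb E\langle x,y\rangle=\mathbb E\langle x,g\rangle$.

Given $C$, the terms of $g^i$ of degree at least three have second moment at most $\tau_i^3$. By Lemma 3, their total contribution to $\mathbb E\langle x,g\rangle$ is at most
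$$\sum_i\mathbb E\tau_i^{3/2}\le\sum_i\mathbb E\tau_i=O(m)=o(\sqrt{mr}).$$
The linear part of $g$ is
$$\frac{a_n}{\sqrt n}\sum_jb_j=a_n\Big(\frac{C^\top z}{\sqrt r}+\xi\Big),\qquad \xi=\frac1{\sqrt n}\sum_j(b_j-\hat v_j).$$
Given $C$, the summands of $\xi$ are independent and centered. Lemma 3 gives $\mathbb E\|\xi\|^2=o(m)$, and so $\mathbb E|\langle x,\xi\rangle|=o(\sqrt{mr})$. The advantage is therefore
$$\frac{a_n}{2\sqrt r}\Big(\mathbb E\langle Cx/r,z\rangle+o(\sqrt m)\Big).\tag{3}$$
When $x=x_w$, we may replace $Cx/r$ by $\chi(w)$ in (3), however $w$ was chosen. This follows from Lemma 4 and $\mathbb E[\|z\|^2\mid C]=m$.

Next we describe $z$. The pair $(z_1,z_2)$ is a normalized sum over issues of i.i.d. centered vectors, with identity covariance and bounded fourth moments. It converges to two independent standard normals. By exchangeability, the empirical law of $z_1,\dots,z_m$ converges in probability to the standard normal law. We also have $\mathbb Ez_l^4\le3$, which gives uniform integrability and $\mathbb E\|z\|_\infty\le(3m)^{1/4}$. For the Top Score committee $D^*$, it follows that
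$$\frac1m\sum_{l\in D^*}z_l\to\varphi(q),\qquad\frac1m\sum_{l\in D^*}\max(z_l,0)^2\to\kappa_1^2,\qquad\frac{\|z\|^2}m\to1\tag{4}$$
in $L^1$.

(a) For the indicator vector of a committee, $\chi(\mathbf 1_D)=(a_k/\sqrt k)\mathbf 1_D$. Its inner product with $z$ is maximized by $D^*$. By (4), the maximum has expectation $(\kappa_0+o(1))\sqrt{2m/\pi}$. Substituting in (3) proves the claim.

(b) Let $w\ge0$ be supported on $D$. Then $\chi(w)$ vanishes off $D$, and it is nonnegative by monotonicity. Let $u_l=\max(z_l,0)$ on $D$ and $u_l=0$ elsewhere. Then
$$\langle\chi(w),z\rangle\le\langle\chi(w),u\rangle\le\mathbb E_c|\langle u,c\rangle|=\sqrt{2/\pi}\,\|u\|+O(\|z\|_\infty),$$
and both inequalities are equalities for $w=u$. The last step is the $L^1$ Berry–Esseen bound: the Wasserstein distance between $\langle u,c\rangle$ and $\|u\|Z$ is $O(\sum_l|u_l|^3/\|u\|^2)$ (Chen, Goldstein and Shao 2011). The norm $\|u\|$ is maximized by $D^*$, so (3) and (4) prove the claim.

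(c) Over all $x\in[-1,1]^r$, the quantity $\langle Cx,z\rangle$ is maximized by $x_z$. Since $\langle\chi(z),z\rangle=\mathbb E_c|\langle z,c\rangle|$, the same estimate applies with $u=z$. ∎

### 4.2 Above the Threshold

The performance of Top Score does not change at $m^*$. We prove the following in Appendix A.1.

**Lemma 5.** *If $m=o(r)$ and $k/m\to\beta$, Top Score has advantage $(\kappa_0+o(1))a_n\sqrt{m/(2\pi r)}$.*

The performance of the best rule does change.

**Theorem 2.** *Fix $\varepsilon>0$ and suppose $(1+\varepsilon)m^*\le m\le r$. With probability $1-O(1/r)$, a size-$k$ committee of maximum agreement can be elected*

* *(a) from the platforms and the voters' rankings;*
* *(b) from the voters' scores alone, if $n\ge r^{17}$.*

*If also $m=o(r)$ and $k/m\to\beta$, these rules have at least $1/a_n-o(1)$ times the advantage of Top Score. This factor tends to $\sqrt{\pi/2}$ as $n\to\infty$.*

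Call $u\in\{\pm1\}^r$ *consistent* with a ranking if $\langle c_l,u\rangle$ is nonincreasing along it. We state the main step with some positions already known, for use in Section 5.

**Lemma 6.** *Fix $\varepsilon>0$, and let $U\subseteq[r]$ be a fixed set with $|U|/r+\varepsilon\le m/m^*$. With probability $1-O(r^{-10})$, a voter's vector $v$ is the only vector that is consistent with her ranking and equals $v$ outside $U$.*

*Proof.* By ignoring candidates, we may assume $\varepsilon m^*\le m\le(1+\varepsilon)m^*+1$. With probability $1-O(r^{-10})$, her scores all have absolute value at most $R=\sqrt r\ln r$ and are not all equal. The latter excludes $-v$.

Condition on $v$, on such scores, and on the ranking. The rows of $C$ remain independent. In row $l$, the products $c_l^iv^i$ are uniform subject to containing a prescribed fraction $p_l=\frac12+o(1)$ of plus signs.

Obtain $u\ne\pm v$ by flipping $v$ on $F\subseteq U$, and put $d=\min(|F|,r-|F|)\ge1$. We claim that, for large $r$, each value of $\langle c_l,u\rangle$ has conditional probability at most $\min(2/3,K/\sqrt d)$, where $K$ is an absolute constant.

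To see this, view the products as independent $p_l$-biased signs conditioned on their sum being its mean. That event has probability $\Omega(r^{-1/2})$. A value of $\langle c_l,u\rangle$ then fixes the sums on $F$ and on its complement, which before conditioning has probability $O((d(r-d))^{-1/2})$. This gives the bound $K/\sqrt d$. For bounded $d$, the sum on the smaller part converges in law to $B_d$, whose atoms are at most $\frac12$. The claim follows.

The scores of $u$ lie in $[-Q,Q]$, where $Q=\min(r,R+2d)$. At most $\binom{m+2Q}m$ integer sequences in this range are nonincreasing along the ranking. So $u$ is consistent with probability at most
$$\binom{m+2Q}{m}\min\Big(\frac23,\frac K{\sqrt d}\Big)^m.$$
The binomial coefficient is always $2^{o(r)}$, because $m=o(r)$. We sum over $F$ in three ranges.

* If $d\le r^{3/4}$, both the number of sets $F$ and the binomial coefficient are $e^{O(r^{3/4}\ln r)}=e^{o(m)}$. The total is $e^{-\Omega(m)}$.
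* If $r^{3/4}<d\le r/\ln r$, there are $2^{o(r)}$ sets, and $(Kr^{-3/8})^m=2^{-\Omega(r)}$. The total is $2^{-\Omega(r)}$.
* If $d>r/\ln r$, there are at most $2^{|U|}$ sets, and $(K/\sqrt d)^m\le2^{-(m/m^*-o(1))r}$. The total is at most $2^{-(\varepsilon-o(1))r}$. ∎

*Proof of Theorem 2.* Use the rankings as reports. Lemma 6 with $U=[r]$, Lemma 1, and a union bound over issues give $\operatorname{sgn}g=y$ with probability $1-O(r^{-4})$. For (a), elect a committee whose majority has the largest agreement with $\operatorname{sgn}g$. Appendix A.2 removes the need for the platforms and proves (b).

An optimal committee does at least as well as the $k$ candidates closest to $y$. The vector $y$ is uniform and independent of $C$, so this is the Top Score committee of an electorate with one voter. By Lemma 5 and $a_1=1$, its advantage is $(\kappa_0+o(1))\sqrt{m/(2\pi r)}$. The failure probability $O(1/r)$ is of smaller order. Comparing with Lemma 5 for $n$ voters finishes the proof. ∎

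## 5 Limits of Flexibility

Fix $\alpha\in(0,1)$. On each issue, each voter delegates incisively with probability $\alpha$, independently of everything else. The mechanism learns who delegated and on which side.

We count an incisive delegation as a direct vote. The two differ only when the committee is unanimous. In this section we assume $k\ge2\log_2r$. All our constructions use a committee fixed in advance, which is unanimous on some issue with probability at most $2/r$.

On a given issue $i$, let $b_j^\circ=v_j^i$ if voter $j$ delegates, and $b_j^\circ=0$ otherwise. Put $X^i=\sum_jb_j^\circ$. The conditional mean of $y^i$ given these delegations is $\operatorname{Maj}_n(b^\circ)$, which has the sign of $X^i$. So the best guess based only on them is the delegators' majority, which is the outcome when the default is abstention. Its success probability is
$$A_n=\tfrac12+\tfrac12\mathbb E|\operatorname{Maj}_n(b^\circ)|.$$
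The variables $X^i$ and $M^i$ have correlation $\sqrt\alpha$. By the central limit theorem and the Gaussian orthant formula, as $n\to\infty$,
$$A_n\to A:=\tfrac12+\tfrac1\pi\arcsin\sqrt\alpha.$$

### 5.1 Fixed Defaults

A *fixed default* is a probability vector $w$ on the committee, used for every non-delegating voter on every issue. The committee and $w$ may be chosen with full knowledge of all preferences.

**Theorem 3.** *Suppose $m=o(r)$ and $k=o(n)$. The largest expected agreement with a fixed default tends to $\frac12+\frac1{2\pi}\arcsin\sqrt\alpha$. It is attained by splitting the default equally between two representatives chosen in advance. With the uniform default, expected agreement tends to $\frac12$ under every election rule.*

*Proof.* Let $N^i$ be the number of non-delegators on issue $i$. The tally is $X^i+N^i\langle w,c^i\rangle$. Whether it matches $y^i$ depends on the sign of the inner product of $(1,w)$ with $y^i(X^i,N^ic^i)\in\mathbb R^{m+1}$. These vectors are i.i.d. over issues.

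The VC theorem for halfspaces (Vershynin 2018) shows that, simultaneously for all $w$ and up to an expected error $O(\sqrt{m/r})$, the agreement is
$$\tfrac12+\mathbb E_cf(\langle w,c\rangle),\qquad\text{where } f(u)=\tfrac12\mathbb E[y^1\operatorname{sgn}(X^1+N^1u)].$$
By the optimality of the delegators' majority, $f(u)\le f(0)=A_n-\frac12$. Moreover, $f(u)\to0$ along any sequence with $|u|\sqrt n\to\infty$. Indeed, $X^1$ has variance at most $n$, and $N^1\ge(1-\alpha)n/2$ with high probability. The tally therefore has the sign of $u$ with high probability, while $\mathbb Ey^1=0$.

We claim that $\Pr(|\langle w,c\rangle|<\|w\|/4)\le\frac12$. (Sharper constants are known; see Dvořák and Klein 2022.) If some $w_l\ge\|w\|/4$, then for each setting of the other signs, at most one value of sign $l$ puts the sum in this open interval. Otherwise, the Berry–Esseen theorem with constant $0.56$ (Shevtsova 2010) bounds the probability by $\Pr(|Z|<\frac14)+2\cdot0.56/4<\frac12$.

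Since $\|w\|\ge1/\sqrt k$ and $k=o(n)$, we conclude that $\mathbb E_cf(\langle w,c\rangle)\le\frac12(A-\frac12)+o(1)$. With two equal weights, $\langle w,c\rangle$ is $0$ with probability $\frac12$ and $\pm1$ otherwise, so the bound is attained.

For the uniform default, $\langle w,c\rangle$ is distributed as $B_k/k$. Because $k\to\infty$ and $k/n\to0$, its absolute value exceeds $(kn)^{-1/4}$ with probability $1-o(1)$. As $(kn)^{-1/4}\sqrt n\to\infty$, we get $\mathbb E_cf(\langle w,c\rangle)\to0$. ∎

### 5.2 Arbitrary Mechanisms

Abstention thus has twice the advantage of the best fixed default. We now ask whether anything beats abstention. When issue $i$ is decided, the mechanism may use the platforms, the scores, and the delegations on a fixed set $J\ni i$ of issues.

**Theorem 4.** *Suppose $m/m^*\to\mu\in[0,\infty)$ and $|J|/r\to t$.*

* *(a) If $\mu+\alpha t<1$, every mechanism matches the voter majority on issue $i$ with probability at most $A_n+o(1)$. Abstention by default attains $A_n$.*
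* *(b) If $\mu+\alpha t>1$, a default computed from the platforms, the rankings, and the delegations on $J$ matches the voter majority on issue $i$ with probability $1-o(1)$.*

*Proof.* For a voter, let $U$ consist of all issues except those in $J$ on which she delegates. This set is independent of the preferences, and $|U|/r\to1-\alpha t$ in probability.

(a) Let a voter's report consist of her scores and her delegations on $J$. Condition on $U$. Subtracting the known positions from her scores leaves exactly her scores on the issues in $U$.

With probability $1-o(1)$, the size $s=|U|$ satisfies $m\le(1-\varepsilon)2s/\log_2s$ for some fixed $\varepsilon>0$. In that case Lemma 3 and symmetry give $\mathbb E[(b_1^i)^2\mid U]\le(1+o(1))m/s=o(1)$ whenever $i\in U$. If $i\notin U$, which has probability $\alpha$, then $b_1^i=b_1^\circ=\pm1$. Hence $\tau_i\ge\alpha$ and $\mathbb E\tau_i\to\alpha$, so $\tau_i\to\alpha$ in probability.

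Given $C$, the pairs $(b_j^i,b_j^\circ)$ are i.i.d. and centered, and both $b_j^ib_j^\circ$ and $(b_j^\circ)^2$ have mean $\alpha$. Orthogonality gives
$$\mathbb E\big[(g^i-\operatorname{Maj}_n(b^\circ))^2\mid C\big]=\sum_T\lambda_T^2\big(\tau_i^{|T|}-\alpha^{|T|}\big)\le\sup_{d\ge1}(\tau_i^d-\alpha^d).$$
The right side is at most 1, and it tends to zero in probability because $\alpha<1$. Thus $\frac12+\frac12\mathbb E|g^i|=A_n+o(1)$, and no guess does better.

(b) Let a voter's report consist of her ranking and her delegations on $J$. With probability $1-o(1)$ we have $|U|/r+\varepsilon\le m/m^*$ for some fixed $\varepsilon>0$. By Lemma 6, her report and $C$ determine her positions with probability $1-o(1)$. Lemma 1 then gives $\operatorname{sgn}g^i=y^i$ with probability $1-o(1)$.

Assign every undelegated unit to a representative who votes $\operatorname{sgn}g^i$. When the guess is right, the units of all voters in the majority go to the side $y^i$, so that side wins. ∎

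**Corollary 1.** *Suppose $n\to\infty$ and $m/m^*\to\mu$. The best expected agreement has the following limits.*

| Delegations available when an issue is decided | Limit |
|---|---|
| That issue only | $A$ if $\mu<1$, and $1$ if $\mu>1$ |
| All issues | $A$ if $\mu+\alpha<1$, and $1$ if $\mu+\alpha>1$ |
| That issue and all earlier ones | $t^*A+1-t^*$, where $t^*=\min\{1,\max\{0,(1-\mu)/\alpha\}\}$ |

*Proof.* The first two rows are the cases $t=0$ and $t=1$. For the third, apply Theorem 4 to issue $\lceil tr\rceil$ with $J=\{1,\dots,\lceil tr\rceil\}$. Then integrate over $t\in(0,1)$ using bounded convergence. ∎

**Example 1.** Let $m\sim r/\log_2r$ and $k=o(n)$, and collect all delegations before deciding. At delegation rate $0.49$, the uniform default has limiting agreement 50%. The best fixed default reaches about 62%, and the best mechanism of any kind reaches about 75%. At rate $0.51$ the first two figures barely move, while the third becomes 100%.

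## 6 Discussion

Below the threshold, the weak performance of elections in this model comes from a lack of information, and changing the rule cannot repair it. Above the threshold the information is present, but adding up scores does not use it.

**Committees and Proxies.** Numerically, $\kappa_0$ peaks at about $0.636$ near $\beta=0.27$, while $\kappa_1\le1/\sqrt2$. In the range of Theorem 1, with the committee fraction chosen optimally for each system, fixed weights raise the advantage by only about 11%.

For $(r,m,k,n)=(150,60,21,501)$, the leading term of Lemma 5 gives agreement $0.63$, close to the level Abramowitz and Mattei report. At that size $m^*\approx42$, so their slate lies above the nominal threshold. Our theorems give no error bounds for such small instances.

**Privacy.** Lemma 6 has a consequence for individual voters. With more than $(1+\varepsilon)m^*$ public random platforms, a ranked ballot almost always determines its author's position on every issue. Linking that ballot to her delegations lowers the number of candidates needed.

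**Future Work.** The constructions in Theorems 2 and 4(b) use exhaustive search, and we do not know whether an efficient rule can beat Top Score when $m=o(r)$. We have not treated the critical window or found the optimal constant for $k=o(m)$. Correlated preferences, and delegation that depends on how the committee votes, also lie outside our analysis.

## Appendix

### A.1 Performance of Top Score

*Proof of Lemma 5.* Break ties using independent uniform labels. Condition on the voters, the winning set $D^*$, and the total score and label of the best loser. The winners are then i.i.d., each distributed as a uniform labelled candidate conditioned on beating that loser.

Let $p$ be the probability of beating that loser, and let $\theta\in\mathbb R^r$ be a winner's conditional mean platform. Bessel's inequality, applied to the indicator of the event, gives $p^2\|\theta\|^2\le p$. The variable $p$ is distributed as the $(k+1)$st smallest of $m$ uniform numbers in $[0,1]$. Hence $\mathbb E\|\theta\|^2\le\mathbb E[1/p]=m/k$.

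The conditional mean outcome on issue $i$ is $\operatorname{Maj}_k(\theta^i,\dots,\theta^i)$. For $u\in[-1,1]$,
$$|\operatorname{Maj}_k(u,\dots,u)-a_k\sqrt k\,u|\le2ku^2.$$
This is immediate when $ku^2\ge1$. Otherwise, Cauchy–Schwarz bounds the left side by $\big(\sum_{d\ge3}(ku^2)^d/d!\big)^{1/2}\le ku^2$. Writing $z'_l=\langle c_l,y\rangle/\sqrt r$, we obtain
$$\mathbb E\langle x,y\rangle=a_k\sqrt{\frac rk}\;\mathbb E\sum_{l\in D^*}z_l'+O(m).$$

The pair $(z_l,z'_l)$ has unit variances and covariance $a_n$, and it is uncorrelated with the pair of any other candidate. Pass to a subsequence along which $a_n\to a$. The argument for (4) shows that the empirical law of these pairs converges to that of standard normals $(Z,Z')$ with correlation $a$. Fourth moments are bounded, so
$$\frac1m\mathbb E\sum_{l\in D^*}z'_l\to\mathbb E[Z'\mathbf 1\{Z>q\}]=a\varphi(q).$$
This holds along every such subsequence. Dividing $\mathbb E\langle x,y\rangle$ by $2r$ proves the lemma. ∎

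### A.2 Hidden Platforms

*Proof of Theorem 2(b).* Given $C$, the vectors $Cv_j$ are i.i.d. Their joint moments of order at most eight are integers. There are $O(r^8)$ such moments, and each corresponding monomial has variance $O(r^8)$ by the Hölder and Khintchine inequalities. By Chebyshev's inequality, rounding the empirical moments recovers all of them with probability $1-O(r^{16}/n)=1-O(1/r)$.

These moments determine the eighth cumulant tensor. The eighth cumulant of a uniform sign is $-272\ne0$, so the rule learns $\sum_i(c^i)^{\otimes8}$.

With probability $1-O(1/r)$, all pairs of distinct columns have inner product at most $\sqrt m\ln r$ in absolute value. The Gram matrix of the vectors $(c^i)^{\otimes3}$ then has diagonal entries $m^3$, and its off-diagonal absolute row sums are at most $rm^{3/2}\ln^3r=o(m^3)$. So these vectors are linearly independent. Also, no two of the vectors $(c^i)^{\otimes2}$ are proportional.

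We use a special case of the theorem of Kruskal (1977). Suppose a three-way tensor is a sum of $r$ rank-one terms, where the first factors are linearly independent, the second factors are linearly independent, and the third factors are pairwise linearly independent. Then every decomposition into $r$ rank-one terms has the same terms, up to order.

Apply this to the factors $(c^i)^{\otimes3}$, $(c^i)^{\otimes3}$ and $(c^i)^{\otimes2}$. Any $m\times r$ sign matrix $C'$ with the recovered tensor must equal $C\Pi$ for a signed permutation matrix $\Pi$. The rule finds such a $C'$ by search.

Now evaluate (1) with the scores as reports and $C'$ in place of $C$. Since $Cv_j=C'(\Pi^{-1}v_j)$, the result is $\Pi^{-1}g$. Scores determine a voter's positions whenever her ranking does. Lemmas 6 and 1 therefore show that the result has sign vector $\Pi^{-1}y$ with probability $1-O(1/r)$.

Reordering issues and exchanging their sides changes no committee's agreement. A committee that is optimal for $(C',\Pi^{-1}y)$ is thus optimal for $(C,y)$. ∎
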